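# The price of scalarizing noisy rewards in bi-objective bandits

Claude

*Autonomous unpublished manuscript*

**Abstract—Scalarization promises that a multi-objective bandit can be solved by a single-objective algorithm. We measure what this costs on a non-convex Pareto front with two objectives. A fixed function maps each window of $m$ reward vectors to one reward in $[0,1]$. It must respect the Pareto order of the means and select an arm that is Pareto optimal by a margin $\gamma$. Its price is the largest asymptotic number of windows, per $\ln n$, that the learner spends on the dominated arm in a family of four-armed Bernoulli problems. Let $s=1/(m\gamma^2)$, and let $m$ lie between $\gamma^{-1/2}$ and $\gamma^{-2}$, up to constant factors. For UCB1, we prove that the smallest price is $\exp(\Theta(s^{1/3}))$. For the best consistent learner, it is also $\exp(\Theta(s^{1/3}))$ when $m$ is below $1/\gamma$ by a logarithmic factor. It falls to $\exp(\Theta(\ln^2 s))$ when $m$ is above $1/\gamma$ by a squared logarithmic factor. The price of Pareto UCB1 on the same problems is $O(s)$. The matching scalarizations are explicit and work for all bounded reward distributions.**

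## I. Introduction

Drugan and Nowé [6] compare two designs for multi-objective bandits. Pareto UCB1 works with the reward vectors, whereas scalarized UCB1 reduces the problem to the single-objective algorithm of [1]. They observe that linear functions miss the non-convex part of the Pareto front and propose Chebyshev functions as a remedy. In their experiments, both scalarized algorithms lose to Pareto UCB1. We ask how much of this loss could be recovered by a better scalarization, or by a better single-objective algorithm.

The obstacle is that a non-linear function does not commute with expectation. This distinction is well known in multi-objective reinforcement learning [13], and Röpke et al. [14] study which distributions can maximize the expectation of a monotone utility. Without noise, power transformations convexify a Pareto front under suitable conditions [11]. With noise, non-linear scalarizations have been analysed when they are applied to estimates of the mean vectors [5], [17]. Recent bounds on Pareto regret [7] and balanced sampling [16] also concern learners that see the vectors. We know of no earlier bounds on the cost of reaching a non-convex front through a scalar reward that respects the Pareto order.

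In Section II, we define scalarizations that act on a window of samples. Section III introduces the test problem and the price of a scalarization. Section IV states the lower bounds and Section V the matching constructions, which are summarized in Table I. Section VI concludes the paper, and the two theorems are proved in the Appendix.

TABLE I. The smallest price of a sound scalarization that selects the non-convex arm. Here $s=1/(m\gamma^2)$, and $c,C$ are absolute constants.

| window | UCB1 | best consistent learner |
|---|---|---|
| $C\gamma^{-1/2}\le m\le c\gamma^{-1}/\ln(1/\gamma)$ | $\exp\Theta(s^{1/3})$ | $\exp\Theta(s^{1/3})$ |
| $C\gamma^{-1}\ln^2(1/\gamma)\le m\le c\gamma^{-2}$ | $\exp\Theta(s^{1/3})$ | $\exp\Theta(\ln^2 s)$ |

## II. Scalarization of stochastic reward vectors

Each arm produces i.i.d. reward vectors in $[0,1]^2$, independently of the other arms. Inequalities between vectors hold in both objectives, and $\|\cdot\|$ is the maximum norm. The *Bernoulli arm* $x=(x^1,x^2)$ produces two independent bits with means $x^1$ and $x^2$.

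### A. Scalarization with a window

A *scalarization with window $m$* is a measurable function $F:([0,1]^2)^m\to[0,1]$. It is used as in Algorithm 1.

Algorithm 1: Scalarized bandit with window $m$

```
Require: a scalarization F and a single-objective learner
  for all rounds n = 1, 2, ... do
    The learner chooses an arm i
    Pull arm i m times, obtaining X_1, ..., X_m
    The learner receives only the reward F(X_1, ..., X_m)
  end for
```

The *value* of an arm is $\mathbb E F(X_1,\dots,X_m)$. We write $p(x)$ for the value of the Bernoulli arm $x$. It is a polynomial in $x$.

With $m=1$ and UCB1 as the learner, this is Algorithm 2 of [6], when its index is read as the average of the scalarized samples. One can instead apply the function to the running mean vector. That learner keeps vector statistics, and our lower bounds do not concern it.

### B. Sound scalarizations

We call $F$ *sound* if, for any two arms with means $\mu\le\mu'$, the value of the first is at most the value of the second. We call $F$ *Bernoulli-sound* if this holds for Bernoulli arms, that is, if $p$ is non-decreasing.

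Our lower bounds need only the weaker property. By coupling, it holds whenever $F$ is non-decreasing in each argument, so it covers linear and Chebyshev functions of the window average. It is also necessary for sublinear Pareto regret. If it fails, then by continuity $p(x)>p(y)$ for some $x$ that is smaller than $y$ in both objectives, and the learner converges to $x$ on these two arms.

### C. One sample is not enough

*Example 1:* The optimal arms in the example of [6] are $\mu_1=(0.55,0.5)$, $\mu_2=(0.53,0.51)$, $\mu_3=(0.52,0.54)$ and $\mu_4=(0.5,0.57)$. Take them to be Bernoulli arms, and let $m=1$. On $\{0,1\}^2$, a Bernoulli-sound $F$ is a constant plus a non-negative combination of the indicators of four events, whose probabilities are as follows.

| distribution | first bit is 1 | second bit is 1 | both | at least one |
|---|---|---|---|---|
| arm 2 | 0.53 | 0.51 | 0.2703 | 0.7697 |
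| arms 1 and 4, mixed 0.6 : 0.4 | 0.53 | 0.528 | 0.279 | 0.779 |
| arm 3 | 0.52 | 0.54 | 0.2808 | 0.7792 |
| arms 1 and 4, mixed 0.4 : 0.6 | 0.52 | 0.542 | 0.281 | 0.781 |

Each arm is stochastically dominated by the mixture below it, the kind of comparison used in [14]. Thus no such $F$, Chebyshev or otherwise, makes arm 2 or arm 3 the unique best arm. □

## III. Performance of scalarized algorithms

### A. A non-convex test problem

For $0<\gamma\le1/8$, consider the Bernoulli arms

$$a=(\tfrac12,\tfrac12),\qquad b_1=(\tfrac12-\gamma,1),\qquad b_2=(1,\tfrac12-\gamma).$$

We say that $F$ *selects* $a$ if $p(a)>\max\{p(b_1),p(b_2)\}$. Let

$$\mathcal X=\{x\in[0,\tfrac34]^2:\ \min(x^1,x^2)\le\tfrac12-2\gamma\}.$$

For $x\in\mathcal X$, the problem $I(x)$ has the four Bernoulli arms $a,b_1,b_2,x$. The first three are Pareto optimal. Either $b_1$ or $b_2$ exceeds $x$ by at least $\gamma$ in both objectives, so each pull of $x$ has Pareto regret at least $\gamma$.

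Let $T_x(n)$ be the number of the first $n$ rounds given to $x$. The *price* of a scalarization and a learner is

$$\sup_{x\in\mathcal X}\ \limsup_{n\to\infty}\ \frac{\mathbb E T_x(n)}{\ln n}.$$

By Theorem 1 of [6], Pareto UCB1 spends at most $(8+o(1))\gamma^{-2}\ln n$ of its first $mn$ pulls on $x$, in expectation. Counted in windows, this is a price of at most $8s$, where

$$s=\frac1{m\gamma^2}.$$

### B. The single-objective learners

*Proposition 1:* If the value of arm $x$ is $g>0$ below the largest value $v$, then under UCB1 all limit points of $\mathbb ET_x(n)/\ln n$ lie in $[2/g^2,\,8/g^2]$.

*Proof:* The upper bound is Theorem 1 of [1], and the lower bound is standard. With $K$ arms, consider the last round in which the most played arm was chosen. This round is at least $n/K$, and the index of that arm is then at most $v+o(1)$ almost surely. The index of $x$ is no larger. Hence $T_x(n)\to\infty$ and $\sqrt{2\ln(n/K-1)/T_x(n)}\le g+o(1)$. Fatou's lemma finishes the proof. ■

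A learner is *consistent* if, on every bandit with rewards in $[0,1]$, it plays each suboptimal arm $o(n^\epsilon)$ times in expectation, for every $\epsilon>0$. Suppose that the largest value is $v<1$. For a suboptimal arm $x$ with scalar reward $Z$, put

$$\mathcal K(x)=\max_{0\le\tau\le1}\mathbb E\ln\Big(1-\tau+\tau\,\frac{1-Z}{1-v}\Big).\tag{1}$$

We use two published results. Every consistent learner satisfies $\liminf \mathbb ET_x(n)/\ln n\ge1/\mathcal K(x)$. This is the bound of Burnetas and Katehakis [4], in the dual form of Honda and Takemura [9]. The consistent algorithm IMED satisfies $\limsup \mathbb ET_x(n)/\ln n\le1/\mathcal K(x)$ [10].

## IV. Lower bounds

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Let $\gamma^{-1/2}\le m\le c\gamma^{-2}$, and let $F$ be a Bernoulli-sound scalarization with window $m$ that selects $a$. In each case below there is an $x\in\mathcal X$ such that, on $I(x)$, $\liminf\mathbb ET_x(n)/\ln n$ is at least

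- (i) $\exp(cs^{1/3})$ for UCB1;
- (ii) $\exp(cs^{1/3})$ for every consistent learner, provided that $m\le c\gamma^{-1}/\ln(1/\gamma)$;
- (iii) $\exp(c\ln^2s)$ for every consistent learner.

The Pareto regret is at least $\gamma m\,\mathbb ET_x(n)$. The bounds also hold when finitely many separate learners are alternated uniformly at random, as in Algorithm 3 of [6], if one of them uses such an $F$. Indeed, that learner receives a fixed fraction of the rounds.

The reason for (i) is that the level curve of $p$ through $a$ must turn a right angle within distance $\gamma$. The expectation of a bounded function can do this monotonically only where it is extremely flat. A learner that uses the whole distribution of $F$ may still profit from rare rewards far from the typical ones. Cases (ii) and (iii) limit that profit.

## V. Scalarizations that attain the bounds

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $\xi\in[0,1]^2$, $0<\gamma\le1/8$ and $m\le\gamma^{-2}/C$. Consider the bandits with rewards in $[0,1]^2$ in which one arm has mean at least $\xi$, and every other arm $i$ has $\mu_i^d\le\xi^d-\gamma$ in some objective $d$. In each case below there is a sound $F$ with window $m$, depending only on $\xi,\gamma,m$, under which the first arm has the strictly largest value and, for every other arm $i$, $\limsup\mathbb ET_i(n)/\ln n$ is at most

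- (i) $\exp(Cs^{1/3})$ for UCB1, provided that $m\ge C\gamma^{-1/2}$;
- (ii) $\exp(C\ln^2s)$ for IMED, provided that $m\ge C\gamma^{-1}\ln^2(1/\gamma)$.

The choice $\xi=a$ covers all the problems $I(x)$. Since UCB1 is consistent, Theorems 1 and 2 give Table I.

### A. The two constructions

The first scalarization is a sum of one function per objective. Its derivative is a Jackson-type kernel that has at least twice as much mass within $\gamma$ below $\xi^d$ as everywhere above $\xi^d$.

The second starts from a polynomial of the type used by Beigel, Reingold and Spielman [2], based on Newman's approximation of $|x|$ [12]. It separates a quadrant from its complement but is not monotone. We restore monotonicity by adding an exponential barrier whose expectation at $\xi$ is small.

### B. Discussion

A scalarization with a short window can be viewed as one with a longer window that ignores some samples. Theorem 1 therefore also constrains windows below $\gamma^{-1/2}$. As $\gamma\to0$, a price polynomial in $1/\gamma$ requires

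$$m=\Omega\big(\gamma^{-2}/\ln^3(1/\gamma)\big)\ \text{ for UCB1},\qquad m\ge\gamma^{-2}e^{-O(\sqrt{\ln(1/\gamma)})}\ \text{ for any consistent learner}.$$

By Theorem 2, windows of these sizes suffice. Up to a factor $\gamma^{o(1)}$, a single window must thus be long enough to estimate the means within $\gamma$.

Our statements concern a fixed $F$ and are asymptotic in $n$. The constants are not optimized, and we give no finite-time version of Theorem 2(ii).

## VI. Conclusion

For two objectives, we determined the price of a sound scalarization on a non-convex front, up to constant factors in the exponent, in the ranges of Table I. It is superpolynomial in $s$ for every consistent learner, while the price of Pareto UCB1 is at most linear. Replacing UCB1 by the best learner changes the order of the exponent only once the window reaches about $1/\gamma$. The exact position of this transition and the dependence on the number of objectives are not settled here.

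## Appendix

Below, $C'$ denotes an absolute constant that may change from line to line.

### A. Two lemmas on polynomials

The first lemma limits how sharply a monotone polynomial can turn a corner. Bounding polynomials through their growth in the complex plane is a classical method; see, for example, [3]. Let $\Gamma$ be the union of the segments from $(0,0)$ to $(1,0)$ and to $(0,1)$.

*Lemma 1:* Let $L\ge8$, $\lambda\ge0$ and $0<\delta\le1/4$. Let $f=f_1+f_2$, where $f_1,f_2$ are real polynomials in two variables. Assume that

- (a) $f$ is non-decreasing on $[-1,1]^2$, $f(0,0)=0$, $f(\delta,\delta)=1$, and $f\le1$ on $\Gamma$;
- (b) $|f_1(z)|\le e^L$ for $z\in\mathbb C^2$ with $\|z\|\le1$;
- (c) $|f_2(y+z)|\le e^{\lambda\|z\|}$ for $y\in\Gamma$ and $z\in\mathbb C^2$.

Then $\delta\max(L^2,\lambda\ln L)\ge c_0$, for an absolute constant $c_0>0$.

*Proof:* Put $r=1/\max(L^2,\lambda\ln L)$ and $\eta=2\delta$. We may assume $\eta\le r$.

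*Along an axis.* On $\Gamma$ we have $0\le f\le1$ and $|f_2|\le1$, so $|f_1|\le2$. In the unit disc slit along $[0,1]$, the harmonic measure of the circle at $z$ is

$$\frac2\pi\arg\frac{1+\sqrt z}{1-\sqrt z}\le2\sqrt{|z|},\qquad \operatorname{Im}\sqrt z>0.$$

The maximum principle for $\ln|f_1(0,z)|$ gives $|f_1(0,z)|\le2e^{2L\sqrt{|z|}}$. With $h(t)=2L\sqrt t+\lambda t$, it follows that

$$|f(0,z)|\le3e^{h(|z|)}\qquad(|z|\le1).\tag{2}$$

For $y,t\in[0,1]$, monotonicity gives $f(0,-t)\le f(y,-t)\le1$. By (2) and (c),

$$|f_1(y,-t)|\le4e^{h(t)}.\tag{3}$$

By symmetry, the same bound holds for $f_1(-t,y)$.

*Across the corner.* Let $\varphi(z)=f_1(\delta-z/2,\delta+z/2)$. Let $\Omega$ be the open unit disc without the real points of modulus at least $\eta$. Put $\alpha=1-1/\ln L$, so that $\min(L,y)\le L^{1-\alpha}y^\alpha=ey^\alpha$ for $y\ge0$. By (3) and (b), on the boundary of $\Omega$,

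$$\ln|\varphi(z)/4|\le2L|z|^{1/2}+e\lambda^\alpha|z|^\alpha .$$

For $0<\beta<1$, the function

$$U_\beta(z)=\eta^\beta+\frac{\operatorname{Re}\,(\eta^2-z^2)^{\beta/2}}{\cos(\pi\beta/2)},$$

with the principal branch, is harmonic in $\Omega$. It satisfies $U_\beta(z)\ge\eta^\beta+|\eta^2-z^2|^{\beta/2}\ge|z|^\beta$. Hence $\ln|\varphi/4|\le2LU_{1/2}+e\lambda^\alpha U_\alpha$ in $\Omega$.

Since $\cos(\pi\beta/2)\ge1-\beta$, we have $U_\beta(z)\le3r^\beta/(1-\beta)$ for $|z|\le r$. On that disc, therefore,

$$\ln|\varphi/4|\le12L\sqrt r+3e(\lambda r)^\alpha\ln L\le12+3e(\ln L)^{1/\ln L}\le24 .$$

*Conclusion.* By this bound, (c) and (2), both $f(\delta-z/2,\delta+z/2)$ and $f(0,z)$ are bounded by $C'$ for $|z|\le r$. By Schwarz's lemma, each changes by at most $C'\delta/r$ between $z=0$ and $z=2\delta$. At $z=0$ their values are $1$ and $0$, and at $z=2\delta$ they coincide. Thus $1\le C'\delta/r$. ■

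The second lemma is a version of Newman's integral estimate [12] in which a growth bound replaces the degree.

*Lemma 2:* Let $0<\delta\le2^{-8}$. Let $q$ be a polynomial with $|q|\le1$ on the unit disc and $|q(-\delta)|\ge e^{-E}$. Then

$$\int_\delta^{\sqrt\delta}\Big|\ln\Big|\frac{q(t)}{q(-t)}\Big|\Big|\,\frac{dt}t\le\frac{C'E}{\ln(1/\delta)} .$$

*Proof:* Let $R=\delta^{1/4}$, and let $\zeta_1,\dots,\zeta_k$ be the zeros of $q$ in $|z|<R$, with multiplicity. Write $q=\tilde q\prod_j\phi_j$, where $\phi_j(z)=(z-\zeta_j)/(1-\bar\zeta_jz)$. Then $|\tilde q|\le1$ on the unit disc. Since $|\phi_j(-\delta)|\le2R\le\delta^{1/8}$, we get $k\le8E/\ln(1/\delta)$.

For every complex $\zeta$,

$$\int_0^\infty\Big|\ln\Big|\frac{t-\zeta}{t+\zeta}\Big|\Big|\frac{dt}t\le\int_0^\infty\ln\frac{t+|\zeta|}{|t-|\zeta||}\,\frac{dt}t\le\frac{\pi^2}2 .$$

So each $\phi_j$ contributes at most $\pi^2$ to the integral.

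The function $u=-\ln|\tilde q|$ is non-negative and harmonic in $|z|<R$, and $u(-\delta)\le E$. For $0<t\le\sqrt\delta\le R/4$, Harnack's inequality gives $|u(t)-u(-t)|\le C'Et/R$. Thus $\tilde q$ contributes at most $C'E\delta^{1/4}\le C'E/\ln(1/\delta)$. ■

### B. Proof of Theorem 1

By taking $c$ small, we may assume that $s$ is as large as needed. The assumption $m\ge\gamma^{-1/2}$ means that $s^{1/3}\le m$. Every $x\in\mathcal X$ lies below $b_1$ or $b_2$, so $p(x)<p(a)$, and $a$ has the largest value in $I(x)$.

**Complex means.** For a real function $G$ of the $2m$ bits in a window, its expectation $\mathbb E_zG$ under the Bernoulli arm $z$ is a polynomial in $z$, and so extends to $\mathbb C^2$. The squared modulus of the formal likelihood ratio of $z$ to $a$ has expectation $\prod_d(1+4|z^d-\frac12|^2)^m$ under $a$. By Cauchy–Schwarz,

$$|\mathbb E_zG|\le(\mathbb E_aG^2)^{1/2}\,e^{4m\|z-a\|^2}.\tag{4}$$

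If $G\ge0$ and $x\in[\frac14,\frac34]^2$, comparing the weights of each bit pattern gives

$$|\mathbb E_{x+z}G|\le(1+4\|z\|)^{2m}\,\mathbb E_xG\le e^{8m\|z\|}\,\mathbb E_xG.\tag{5}$$

**Truncation.** All bit patterns have positive probability under $a$, and $p$ is not constant, so $p(a)<1$. Put $Y=(1-F)/(1-p(a))\ge0$ and $w(z)=\mathbb E_zY$. Then $w$ is non-increasing on $[0,1]^2$ and $w(a)=1$. Given $0<\kappa\le1$ and $0<R\le1/4$, let

$$H=4\kappa^{-2}e^{8mR^2},\qquad w_1(z)=\mathbb E_z\min(Y,H),\qquad w_2=w-w_1 .$$

We claim that, for $x\in\mathcal X$ with $\|x-a\|\le R$,

$$\mathcal K(x)\ge\kappa\quad\Longrightarrow\quad w_1(x)\ge1+\kappa/2.\tag{6}$$

Indeed, $1-\tau+\tau Y\le(1-\tau+\tau\min(Y,H))\max(1,Y/H)$, and $\ln\max(1,y)\le\sqrt y$. By (1) and Jensen's inequality,

$$\mathcal K(x)\le\max(w_1(x)-1,0)+\mathbb E_x\sqrt{Y/H}.$$

By (4), the last term is at most $H^{-1/2}e^{4mR^2}=\kappa/2$. This proves (6).

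**Case (i).** Fix $0<\theta\le1$ with $28\theta^{3/2}<c_0$. Put

$$L=\theta s^{1/3},\quad\rho=\sqrt{L/(192m)},\quad\delta=2\gamma/\rho,\quad R=2\rho,\quad\kappa=e^{-L/6}.$$

Then $R\le1/4$, $mR^2=L/48$ and $\delta L^2\le28\theta^{3/2}<c_0$. For large $s$, also $L\ge16$ and $\delta\le1/4$. Let $o=a-(2\gamma,2\gamma)$ and

$$f(z)=\frac{p(o+\rho z)-p(o)}{p(a)-p(o)} .$$

For $\|z\|\le1$, the point $o+\rho z$ is within $R$ of $a$. Moreover $o+\rho\Gamma\subset\mathcal X$, so $f$ satisfies (a).

If $p(a)-p(o)\ge\kappa$, then (4) gives $|f(z)|\le2e^{L/12}/\kappa\le e^L$ for $\|z\|\le1$. This contradicts Lemma 1 with $f_2=0$ and $\lambda=0$. Hence $p(a)-p(o)<\kappa$, and Proposition 1 proves (i) with $x=o$.

**Case (ii).** Keep these parameters, and suppose that $\mathcal K(x)\ge\kappa$ for all $x\in\mathcal X$. Let $u=w(o)-1$. By (6), $u\ge\kappa/2$. The same function $f$ is the sum of

$$f_1(z)=\frac{w(o)-w_1(o+\rho z)}u\qquad\text{and}\qquad f_2(z)=-\frac{w_2(o+\rho z)}u .$$

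Here $H=4e^{L/2}$, so for $\|z\|\le1$, (4) gives

$$|f_1(z)|\le1+(2/\kappa)(1+He^{L/12})\le1+16e^{3L/4}\le e^L .$$

On $o+\rho\Gamma$ we have $w\le1+u$ by monotonicity and $w_1\ge1$ by (6). Hence $w_2\le u$ there, and (5) gives (c) with $\lambda=8m\rho$.

Now $\delta\lambda\ln L\le16m\gamma\ln(1/\gamma)\le16c$, which is below $c_0$ for small $c$. This contradicts Lemma 1. Thus $\mathcal K(x)<e^{-L/6}$ for some $x\in\mathcal X$, which proves (ii).

**Case (iii).** We show that $w_1$ separates a quadrant from its complement, and that it can do so only by a small amount. The latter is an analytic counterpart of Sherstov's degree lower bound for the intersection of two majorities [15].

Suppose that $\mathcal K\ge\kappa$ on $\mathcal X$, where now $\kappa\in(0,1]$ is arbitrary. Take $R=m^{-1/2}$, $\delta=2\gamma/R=2s^{-1/2}$ and $g(z)=w_1(a+Rz)-1$. This polynomial has three properties:

- $g\le0$ on $[0,1]^2$, since $w_1\le w\le1$ above $a$;
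- $g(y)\ge\kappa/2$ if $y\in[-1,1]^2$ and $\min(y^1,y^2)\le-\delta$, by (6);
- $|g(z)|\le8e^{12}\kappa^{-2}$ for complex $\|z\|\le1$, by (4).

For $t,y\in[\delta,\sqrt\delta]$, write $g_{\pm\pm}=g(\pm t,\pm y)$, and consider the four ratios

$$\frac{g_{+-}}{g_{--}},\qquad\frac{g_{-+}}{g_{--}},\qquad\frac{|g_{++}|}{g_{-+}},\qquad\frac{|g_{++}+g_{+-}|}{g_{-+}+g_{--}} .$$

They cannot all lie in $[e^{-1/5},e^{1/5}]$. If the first three do, then, because $g_{++}\le0$, the fourth is at most $(e^{2/5}-e^{-1/5})/(1+e^{-1/5})<0.4$. So the absolute values of their logarithms add up to at least $1/5$.

These ratios compare the moduli at opposite points of the polynomials

$$g(\cdot,-y),\qquad g(-t,\cdot),\qquad g(\cdot,y),\qquad g(\cdot,y)+g(\cdot,-y).$$

Each of them is at least $\kappa/2$ at $-\delta$ and is bounded by $16e^{12}\kappa^{-2}$ on the unit disc. After normalization, Lemma 2 applies with $E=16+3\ln(1/\kappa)$. Integrate over $[\delta,\sqrt\delta]^2$ with respect to $dt\,dy/(ty)$. With $\ell=\ln(1/\delta)$, we obtain

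$$\frac15\Big(\frac\ell2\Big)^2\le4\cdot\frac\ell2\cdot\frac{C'(16+3\ln(1/\kappa))}{\ell}.$$

Since $\ell=\ln(\sqrt s/2)$, this fails for $\kappa=\exp(-c\ln^2s)$ when $c$ is small and $s$ is large. Thus $\mathcal K(x)<\exp(-c\ln^2s)$ for some $x\in\mathcal X$. □

### C. Proof of Theorem 2(i)

For an arm with mean $\mu$, write $Y_i=X_i-\xi$ and $t=\mu-\xi$. Both lie in $[-1,1]^2$. Let

$$B_{n,i}(y)=\binom ni\Big(\frac{1+y}2\Big)^i\Big(\frac{1-y}2\Big)^{n-i}.$$

We use the following standard estimator (cf. [8]). Given i.i.d. $y_1,\dots,y_n\in[-1,1]$ with mean $y$, let $S$ count the successes in independent trials with probabilities $(1+y_j)/2$. Then $\mathbb E[c_S\mid y_1,\dots,y_n]$ is an unbiased estimator of $\sum_ic_iB_{n,i}(y)$, and it is bounded by $\max_i|c_i|$.

**The kernel.** Let $N$ be the largest even integer with $3N+1\le m$. Let $k$ be the smallest odd integer that is at least $11(N\gamma^2)^{-1/3}$. For large $C$ we have $N\ge m/4$, $k\le C's^{1/3}$ and $2k\le N$. Put $r=\sqrt{k/N}$ and $\rho=3r$. Define the polynomials $q$ and $\omega$ by

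$$q(\rho\sin^2\vartheta)=\frac{\sin k\vartheta}{k\sin\vartheta},\qquad\omega(y)=q(y)^4(1-y^2)^N.$$

The polynomial $q$ has degree $(k-1)/2$, all its roots are positive, and $q(0)=1$. Its coefficients therefore alternate in sign. Since $q(-\rho\sinh^2\vartheta)=\sinh(k\vartheta)/(k\sinh\vartheta)\le e^{k\vartheta}$ for $\vartheta>0$,

$$\max(1,|q(y)|)\le q(-y)\le e^{k\sqrt{y/\rho}}\qquad(y\ge0).\tag{7}$$

For $0\le y\le\min(\rho,1)$ we have $\omega(y)\le\min(1,\rho^2k^{-4}y^{-2})$, whose integral is at most $2\rho/k^2$. For $y=\rho u\le1$ with $u\ge1$, (7) gives $\omega(y)\le e^{4k\sqrt u-9ku^2}\le e^{-5ku}$, whose integral in $y$ is at most $\rho/k^2$. On $[-\gamma,0]$ we have $\omega\ge1-N\gamma^2\ge1/2$. Hence

$$\int_0^1\omega\le\frac{3\rho}{k^2}\le\frac\gamma4,\qquad\int_{-\gamma}^0\omega\ge\frac\gamma2.\tag{8}$$

**Its coefficients.** For $j\le2k$, write $y^j=\sum_iu_{j,i}B_{N,i}(y)$, and let $\sigma=i-N/2$. The identity $\sum_i(1+z)^i(1-z)^{N-i}B_{N,i}(y)=(1+zy)^N$ shows that $\binom Nju_{j,i}$ is the coefficient of $z^j$ in $(1+z)^i(1-z)^{N-i}$.

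On $|z|=r$, that product has modulus at most $e^{2r|\sigma|+k/2}$, because $|1\pm z|^2\le e^{\pm2\operatorname{Re}z+|z|^2}$. Also $\binom Nj^{-1}\le(2r^2)^j$. Cauchy's estimate gives $|u_{j,i}|\le\rho^je^{2r|\sigma|+k/2}$. By (7), the coefficient of $B_{N,i}$ in $q^4$ thus has modulus at most

$$q(-\rho)^4e^{2r|\sigma|+k/2}\le e^{5k+2r|\sigma|}.$$

Next, $(1-y^2)^NB_{N,i}=h_iB_{3N,N+i}$, where $h_i=4^N\binom Ni/\binom{3N}{N+i}$. The numbers $h_i$ are symmetric about $N/2$. The bounds $2^n/\sqrt{2n}\le\binom n{n/2}\le2^n/\sqrt n$ give $h_{N/2}\le3$. For $0\le\sigma<N/2$, with $\beta=\frac{2\sigma+1}{N+1}$ and $\beta'=\frac{2\sigma+1}{3N+1}\le\beta/2$,

$$\frac{h_{i+1}}{h_i}=\frac{1-\beta}{1+\beta}\cdot\frac{1+\beta'}{1-\beta'}\le e^{-2(\beta-\beta')}\le e^{-\beta}.$$

So $h_i\le3e^{-\sigma^2/(2N)}$. Since $2r|\sigma|\le\sigma^2/(4N)+4k$, the moduli of the coefficients of $\omega$ in the basis $B_{3N,i}$ add up to at most

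$$3e^{9k}\sum_{\sigma\in\mathbb Z} e^{-\sigma^2/(4N)}\le15\sqrt N\,e^{9k}.$$

Finally, $\int_{-1}^yB_{n,i}=\frac2{n+1}\sum_{j>i}B_{n+1,j}(y)$. Therefore the polynomial

$$\Psi(y)=\frac{\sqrt N\,e^{-9k}}{10}\int_{-1}^y\omega,$$

which is increasing on $[-1,1]$, has all its coefficients in the basis $B_{3N+1,i}$ in $[-1,1]$.

**The scalarization.** Applying the estimator to each objective gives an $F\in[0,1]$ with value $\frac12+\frac14(\Psi(t^1)+\Psi(t^2))$ for every reward distribution. It is sound. By (8), an arm with $t\ge0$ exceeds an arm with some $t^d\le-\gamma$ in value by at least

$$\tfrac14\big(2\Psi(0)-\Psi(-\gamma)-\Psi(1)\big)\ge\frac{\gamma\sqrt N\,e^{-9k}}{160}\ge e^{-C's^{1/3}}.$$

Proposition 1 completes the proof. □

### D. Proof of Theorem 2(ii)

We keep the notation $Y_i$ and $t$. By taking $C$ large, we may assume that $s$ is large.

**Separating the quadrant.** Let $J=\lceil\ln s\rceil$ and

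$$A(u)=\prod_{j=0}^J(u+2^{-j})^2,\qquad P(u,v)=A(u)A(v)-A(-u)A(v)-A(u)A(-v).$$

If $u\le0$, then $A(-u)\ge A(u)\ge0$. Thus $P\le0$ whenever $\min(u,v)\le0$.

If $u\in[2^{-J},1]$, all the ratios $|u-2^{-j}|/(u+2^{-j})$ are at most $1$, and one is at most $1/3$. Hence $A(-u)\le A(u)/9$ and, term by term, $|A'(-u)|\le A'(u)/3$. On $[2^{-J},1]^2$ it follows that

$$\partial_uP\ge(\tfrac89-\tfrac13)A'(u)A(v)\ge0,\qquad\partial_vP\ge0,\qquad P\ge\tfrac79A(0)^2.$$

The total degree of $P$ is at most $4J+4$. The moduli of its coefficients add up to at most $3A(1)^2\le3e^8<10^4$. Put $\kappa=10^{-5}A(0)^2=10^{-5}\,4^{-J(J+1)}$.

**Using the window.** Let $m_0$ be the largest odd integer that is at most $m/(4J+4)$. Let $\chi(y)$ be the expected majority of $m_0$ independent signs with mean $y$. It is an odd polynomial with coefficients $\pm1$ in the basis $B_{m_0,i}$, and

$$\chi'(y)=m_0\,2^{1-m_0}\binom{m_0-1}{(m_0-1)/2}(1-y^2)^{(m_0-1)/2}.$$

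Thus $0\le\chi'\le m_0$ on $[-1,1]$, and for large $s$,

$$\chi(\gamma/4)\ge\gamma\sqrt{m_0}/C'\ge(sJ)^{-1/2}/C'\ge2^{-J}.$$

Define

$$w_1(t)=\frac12-\frac1{2\cdot10^4}\,P\Big(\chi\Big(\frac{t^1+\gamma}2\Big),\chi\Big(\frac{t^2+\gamma}2\Big)\Big).$$

Estimate the factors of each monomial of $P$ on disjoint blocks of $m_0$ samples. This gives a function $W_1\in[0,1]$ of the window with expectation $w_1(t)$. It has the following properties:

- $w_1(t)\ge1/2$ if some $t^d\le-\gamma$;
- $w_1(0)\le1/2-\kappa$;
- $w_1$ is non-increasing where both $t^d\ge-\gamma/2$;
- both partial derivatives of $w_1$ are at most $m$ in modulus on $[-1,1]^2$.

**The barrier.** Let

$$W_2=\frac\kappa{12}(3-Y_m^1-Y_m^2)\sum_{d=1}^2\prod_{i<m}\Big(1-\frac{Y_i^d}2\Big)>0.$$

Its expectation $w_2(t)=\frac\kappa{12}(3-t^1-t^2)\sum_d(1-t^d/2)^{m-1}$ is decreasing, and $w_2(0)=\kappa/2$. If some $t^d\le-\gamma/2$, both partial derivatives of $w_2$ are at most

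$$-\frac\kappa{12}(1+\gamma/4)^{m-1}\le-m.$$

The last inequality holds because $\ln(12m/\kappa)\le C'\ln^2(1/\gamma)$ and $m\gamma\ge C\ln^2(1/\gamma)$. So $w_1+w_2$ is non-increasing on all of $[-1,1]^2$. With $W=W_1+W_2$, the scalarization $F=1-W/\sup W$ is therefore sound.

**The price.** The arm with $t\ge0$ has $w^*=\mathbb EW\in(0,(1-\kappa)/2]$. Every other arm $i$ has $\mathbb EW\ge\mathbb EW_1\ge1/2$, and so has a smaller value.

For such an arm, the ratio in (1) equals $W/w^*\ge1+Q$, where $Q=2W_1/(1-\kappa)-1$. Here $Q\in[-1,2]$ and $\mathbb EQ\ge\kappa$. Take $\tau=\kappa/8$ and use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Then

$$\mathcal K(i)\ge\tau\kappa-4\tau^2=\kappa^2/16\ge e^{-C'\ln^2s}.$$

The bound for IMED stated after (1) completes the proof. □
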